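\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\title{The Bit Cost of a Poor Initialization\\ in Deterministic Distributed PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many bits $n$ nodes must exchange to find the leading eigenvector of the average of their $d\times d$ covariance matrices, given a starting vector whose overlap with that eigenvector is at least $a$. The local matrices are arbitrary, of norm at most one. For a fixed eigengap $\delta\le 1/40$, accuracy $\epsilon$ below an absolute constant, and $d\ge C\log^8(2/a)$, we prove that the deterministic communication complexity is
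$\Theta(nd(\log^2(2/a)+\log(1/\epsilon)))$.
If the leading eigenvalue is known to within $w\in[a,1]$ and $d\ge Cw^{-6}\log^8(2/a)$, the squared logarithm becomes $\log^2(2/a)/\log(2/w)$, again with matching bounds. The lower bounds allow unlimited interaction and local computation.
\end{abstract}

\section{Introduction}

When data are spread over many machines, the number of transmitted bits is a basic measure of the cost of an algorithm. For well-conditioned convex problems, quantization adds little to this cost: a linearly convergent method can be run with a constant number of bits per coordinate in each step \cite{magnusson,AK}. The reason is that consecutive iterates approach each other, so each message can be encoded relative to the previous one.

Principal Component Analysis (PCA) behaves in this way only near the solution. If the overlap $a$ between the initial vector and the leading eigenvector is small, then the iterates first move by large amounts, while the useful signal is tiny and can be erased by rounding.

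Alimisis, Davies, Vandereycken and Alistarh \cite{ADVA} studied this problem using a deterministic quantized version of Riemannian gradient descent. With $n$ nodes, dimension $d$ and normalized eigengap $\delta$, their main theorem reaches accuracy $\epsilon$ from every start of overlap at least $a$ using
\begin{equation}\label{eq:source}
\bigO\Big(\frac{nd}{a^2\delta}\,\log\frac{n}{a^2\delta}\,\log\frac1\epsilon\Big)
\end{equation}
bits. A random start has $a\asymp d^{-1/2}$, which makes the bound quadratic in $d$. They attribute the factor $a^{-2}$ to quantization, since their technique needs a contracting iteration. Without quantization, the power method makes up for a poor start in $\bigO(\log(1/a))$ steps when the gap is constant. This leaves open what a poor start must cost in bits.

\paragraph{Contribution.} We determine this cost for deterministic protocols, at constant gap and in high dimension. The answer depends on how well the leading \emph{eigenvalue} is known. Suppose that it is known to within $w\in[a,1]$, where $w=1$ means no knowledge. For fixed $\delta\le1/40$, small enough $\epsilon$ and $d\ge Cw^{-6}\log^8(2/a)$, Theorem~\ref{thm:main} shows that the optimal number of bits is
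\[
\Theta\Big(nd\Big(\frac{\log^2(2/a)}{\log(2/w)}+\log\frac1\epsilon\Big)\Big).
\]
Thus the factor $a^{-2}$ in \eqref{eq:source} can be replaced by an additive term of order $nd\log^2(2/a)$, and without information on the eigenvalue this term cannot be reduced. In that case it is also necessary for randomized protocols that never err. Protocols that may fail with probability $1/100$ can avoid the second logarithm when $a\ge d^{-1/2}$.

The main technical contribution is the lower bound. We show that a typical short transcript is consistent with inputs whose leading eigenvector is almost uniformly random, and whose leading eigenvalue can be tuned across an interval. The overlap of this eigenvector with the start is governed by a vector-valued rational function of the eigenvalue. To exclude such inputs, a protocol must control this function at about $\log(2/a)/\log(2/w)$ points, with about $\log(2/a)$ digits at each. The matching algorithm is an inverse iteration that performs the same number of solves to the same precision.

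\section{Setting and Related Work}

\paragraph{Setting.} There are $n\ge2$ nodes. Node $i$ holds a symmetric matrix $0\preceq A_i\preceq I_d$, where $d\ge2$, and $A=\frac1n\sum_iA_i$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $A$, and $v_1$ a leading unit eigenvector. All nodes know a unit vector $x^{(0)}$, a number $\mu\in[0,1]$, and parameters
\[
0<\delta\le1,\qquad 0<a\le\tfrac12,\qquad a\le w\le1,\qquad 0<\epsilon\le\tfrac12 .
\]
An input is \emph{admissible} if
\[
\lambda_1-\lambda_2\ge\delta,\qquad |\ip{x^{(0)}}{v_1}|\ge a,\qquad|\lambda_1-\mu|\le w .
\]
On each admissible input, node $1$ (the master) must output a unit vector at angle at most $\epsilon$ from $v_1$ or $-v_1$. For $w=1$ this is, after rescaling, the problem solved by the main theorem of \cite{ADVA}, which makes no use of a data distribution. We abbreviate
\[
\Phi=\frac{\log^2(2/a)}{\log(2/w)},\qquad\text{so that}\qquad\Phi\ge\log(2/a)\ge\log(2/w).
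\]

Our algorithms use messages between the master and the other nodes, and we count every copy of a message. Our lower bounds hold even if each bit is seen by all nodes and counted once. In that model, a deterministic protocol is a binary tree. At each internal vertex a designated node announces one bit, a Borel function of its matrix. The output is a Borel function of the transcript and of $A_1$. The protocol may depend on all the common data, and its cost is the largest number of bits sent on an admissible input. By cutting the tree, we can assume the same bound on all inputs.

Norms are Euclidean or spectral, and logarithms are natural unless indicated. Implied constants are absolute, except that they may depend on $\delta$ when we call $\delta$ fixed. Appendix~\ref{app:tools} states the standard results that we use.

\paragraph{Related Work.} The closest work is \cite{ADVA}. Hardt and Price \cite{HP} showed that the power method tolerates adversarial errors proportional to the current overlap. An upper bound with a squared logarithm follows readily from their analysis, and we do not claim it as a new idea. Agui\'e, Even and Massouli\'e \cite{AEM} obtained the same tolerance for the accelerated power method and proved that this iteration needs it. Their lower bounds concern that iteration, whereas ours apply to every deterministic protocol. Our algorithms also use differential quantization \cite{magnusson,AK,davies} and inexact inverse iteration \cite{GY}, which was applied to distributed PCA in \cite{GSS}.

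On the lower bound side, the results of \cite{TL,AK} for convex optimization and of \cite{BWZ} for low-rank approximation are at the scale of sending one solution per node. Simchowitz, El Alaoui and Recht \cite{SER} count exact matrix--vector products, and Price and Xun \cite{PX} study the memory of streaming algorithms. We know of no earlier communication lower bound that captures the dependence on the initial overlap, or on the accuracy of an eigenvalue estimate.

\section{Step 1: Amplifying the Overlap with Few Bits}\label{sec:upper}

The proofs for this section are in Appendix~\ref{app:upper}. All communication goes through the following form of differential quantization.

\begin{lemma}\label{lem:track}
Let $z^{(0)},z^{(1)},\dots$ be vectors known to all nodes, possibly chosen adaptively, and let $\zeta_0,\zeta_1,\dots>0$. Put $z^{(-1)}=0$ and $\zeta_{-1}=0$. At step $t$, all nodes can obtain the same vector $q^{(t)}$, with $\|q^{(t)}-Az^{(t)}\|\le\zeta_t$, deterministically and using
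\[
\bigO\Big(nd\log\Big(2+\frac{\zeta_{t-1}+\|z^{(t)}-z^{(t-1)}\|}{\zeta_t}\Big)\Big)\quad\text{bits.}
\]
\end{lemma}

\subsection{Without an Eigenvalue Estimate}

Define $\phi_t\in(0,\pi/2)$ by $\tan\phi_t=(1-\delta/2)^t/a$. The nodes apply Lemma~\ref{lem:track} to $x^{(t)}$ with $\zeta_t=\frac\delta4\min\{\cos\phi_t,\sin\phi_t\}$ and set $x^{(t+1)}=q^{(t)}/\|q^{(t)}\|$. They stop when $\tan\phi_t\le\epsilon$.

\begin{Proposition}\label{prop:power}
This algorithm is correct on every admissible input, and it uses
\[
\bigO\Big(\frac{nd}{\delta}\Big(\log^2\frac2a+\log\frac2\delta\,\log\frac{2}{a\epsilon}\Big)\Big)\quad\text{bits.}
\]
If $a\ge d^{-1/2}$, a variant with stochastic rounding succeeds on each admissible input with probability at least $0.99$, using $\bigO\big(\frac{nd}{\delta}\log\frac2\delta\log\frac2{a\epsilon}\big)$ bits.
\end{Proposition}

\subsection{With an Eigenvalue Estimate}

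Assume that $w\le\delta^2/256$. We try to solve $(\mu I-A)y=x$ by a quantized Richardson iteration. The system may be indefinite or singular, so the residual need not decrease. However, it can only stall when it points mostly along $v_1$, and then it provides a warm start.

\paragraph{Algorithm.} Let $\rho_k=(1-\delta/8)^k$, and let $k^*$ be the first index with $\rho_{k^*}\le a/4$. Initially $x=x^{(0)}$.

\noindent\rule[0.5ex]{\linewidth}{1pt}
\begin{enumerate}
\item Set $y^{(0)}=0$ and $g^{(0)}=x$, and restart the scheme of Lemma~\ref{lem:track} from $q^{(0)}=0$.
\item For $k=0,\dots,k^*-1$:
\begin{enumerate}
\item Set $y^{(k+1)}=y^{(k)}+g^{(k)}$.
\item Compute $q^{(k+1)}$ within $\zeta_{k+1}=\delta\rho_{k+1}/100$ of $Ay^{(k+1)}$.
\item Set $g^{(k+1)}=x-\mu y^{(k+1)}+q^{(k+1)}$. If $\|g^{(k+1)}\|>\rho_{k+1}$, stop and return $g^{(k)}/\|g^{(k)}\|$.
\end{enumerate}
\item Replace $x$ by $y^{(k^*)}/\|y^{(k^*)}\|$ and go to step 1.
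\end{enumerate}
\noindent\rule[0.5ex]{\linewidth}{1pt}

\begin{Proposition}\label{prop:inverse}
If $w\le\delta^2/256$, then on every admissible input this algorithm returns a unit vector with overlap at least $1/2$ with $v_1$. It uses $\bigO\big(\frac{nd}{\delta}\log\frac2\delta\cdot\Phi\big)$ bits.
\end{Proposition}

\section{Step 2: Hiding the Leading Eigenvector from a Protocol}\label{sec:lower}

The proofs for this section are in Appendix~\ref{app:lower}. Throughout the section we assume that $a\le a_0$ and
\begin{equation}\label{eq:dim}
d\ge C_0\,w^{-6}\log^8(2/a),
\end{equation}
and we set
\begin{gather*}
\theta=a^{1/11},\qquad \eta=\theta^6,\qquad
m=1+\Big\lfloor\frac{\log(1/\theta)}{\log(10^5/w)}\Big\rfloor,\qquad N=d-m,\qquad\kappa=10^{-5},\\
\sigma=\frac{c_1w}{m},\qquad r=\Big\lceil\frac{m\log(1/\theta)}{\sigma^4}\Big\rceil,\qquad
b_0=\frac{nNm\log(1/\theta)}{100}.
\end{gather*}
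The absolute constants are chosen in this order: $c_1$ small, $a_0$ small, $C_0$ large. Since $m=\bigO(\log(1/a))$, condition \eqref{eq:dim} gives
\begin{equation}\label{eq:params}
N\ge d/2,\qquad r\le\sigma^2N,\qquad b_0=\Omega(nd\,\Phi).
\end{equation}
A vector or matrix with $N$ rows is called \emph{Gaussian} if its entries are independent $\mathcal N(0,1/N)$. We write $\ball$ for the unit ball of $\R^N$, and $\vr(V)=(\vol V/\vol\ball)^{1/N}$ for the volume radius of $V\subset\R^N$.

\subsection{The Hard Inputs}

Node $i$ receives a \emph{seed} $(G_i,X_i)$. Here $G_i\in\R^{N\times r}$, and $X_i\in\ball^m$ is an $N\times m$ matrix with columns in $\ball$. Let $W(G)=GG^T$ if $\|G\|^2\le2$, and $W(G)=0$ otherwise. Let $D=\operatorname{diag}(p_1,\dots,p_m)$ with $p_k=k/(2m)$. We define
\begin{equation}\label{eq:instance}
B_i=\begin{pmatrix}D&\frac{\eta}{\sqrt m}X_i^T\\[2pt]\frac{\eta}{\sqrt m}X_i&W(G_i)\end{pmatrix},\qquad
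A_i=\frac{B_i+I}{4},\qquad
x^{(0)}=\frac1{\sqrt m}\begin{pmatrix}\mathbf 1_m\\0\end{pmatrix},\qquad\mu=\frac7{16}.
\end{equation}
The spectrum of $B_i$ lies in $[-\eta,2+\eta]$, so $0\preceq A_i\preceq I$ for every seed.

The matrices $G_i$ will determine the leading eigenpair up to small errors. The matrices $X_i$ will determine its overlap with $x^{(0)}$, through the function
\[
X(\lambda)=\frac1{10m}\sum_{k=1}^m\frac{Xe_k}{\lambda-p_k}\in\R^N .
\]
For $X\in\ball^m$ and $\lambda\in[0.74,0.9]$, this function has norm at most $1/2$ and is $2$-Lipschitz in $\lambda$. The target eigenvalues are
\[
s_l=\frac34+\frac{wl}{800m},\qquad I_l=\Big[s_l-\frac{w}{3200m},\ s_l+\frac w{3200m}\Big],\qquad l=1,\dots,100m .
\]

Fix a deterministic protocol that sends at most $b_0$ bits on every input. We do not assume that it is correct. Draw all $G_i$ and $X_i$ independently, with $G_i$ Gaussian and $X_i$ uniform in $\ball^m$, and let $\Pi$ be the transcript. The seeds that produce a transcript $\pi$ form a product $R_1^\pi\times\dots\times R_n^\pi$. Let $P_i(\pi)$ be the probability of $R_i^\pi$ under the law of one seed. Since $\Prob(\Pi=\pi)=\prod_iP_i(\pi)$, the numbers $b_i=\E\log(1/P_i(\Pi))$ add up to the entropy of $\Pi$. Hence
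\begin{equation}\label{eq:entropy}
\sum_{i=1}^n b_i\le b_0 .
\end{equation}

\subsection{Planting One Eigenvector}

We want to insert a common direction into all the $G_i$ without changing the transcript. Simply conditioning on one column could disturb the others, create a second large eigenvalue, and destroy the gap. We therefore keep a noisy copy of the other columns fixed. Let
\[
H_i=\sqrt{1-\sigma^2}\,G_i+\sigma Z_i ,
\]
where the $Z_i$ are new independent Gaussian matrices. As in information-theoretic lower bounds for set disjointness \cite{BJKS}, we look for a coordinate about which little has been said.

\begin{lemma}\label{lem:resample}
For each $i$ there are a fixed index $j_i$ and a randomized procedure with the following properties. Its inputs are $\Pi$, the matrix $H_i^-$ obtained by deleting column $j_i$ of $H_i$, and a Gaussian vector $\xi$ independent of $(\Pi,H_i^-)$. Its output $(G_i',X_i',H_i')$ satisfies:
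\begin{enumerate}
\item[(a)] $(\Pi,G_i',X_i',H_i')$ has the same law as $(\Pi,G_i,X_i,H_i)$;
\item[(b)] $H_i'$ agrees with $H_i$ outside column $j_i$;
\item[(c)] $\E\|H_i'e_{j_i}-\xi\|^2\le 2b_i/(r\sigma^2N)$.
\end{enumerate}
\end{lemma}

Independently of everything so far, draw a uniform index $l\in\{1,\dots,100m\}$ and independent Gaussian vectors $u,y_1,\dots,y_n$. With $\bar y=\frac1n\sum_iy_i$, put
\begin{equation}\label{eq:xi}
\xi_i=\sqrt{s_l}\,u+\beta(y_i-\bar y),\qquad\beta^2=\frac{n(1-s_l)}{n-1}\le1 .
\end{equation}
Each $\xi_i$ is Gaussian and independent of $l$. Apply Lemma~\ref{lem:resample} to $\xi_i$ for every $i$, using fresh internal randomness. By (a), $(G_i',X_i')\in R_i^\Pi$ almost surely, so the new seeds also produce $\Pi$.

\begin{Proposition}\label{prop:plant}
Let $W=\frac1n\sum_iW(G_i')$. The following event $\mathcal E$ has probability at least $0.9$: the largest eigenvalue $\lambda_W$ of $W$ lies in $I_l$, all other eigenvalues are at most $1/2+\kappa$, and a leading unit eigenvector $u_W$ satisfies $\|u_W-u\|\le\kappa$.
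\end{Proposition}

\subsection{Making the Planted Eigenvector Overlap the Start}

It remains to satisfy the promise on the overlap. We freeze the $G_i'$ and vary the $X_i$. For $K\subset\ball^m$ write $K(\lambda)=\{X(\lambda):X\in K\}$, and call $\lambda$ \emph{flat} for $K$ if $\vr(K(\lambda))<\theta^2/10$. The next lemma is the source of the squared logarithm. It reflects the classical fact that bounded analytic functions have metric entropy of order $\log^2$ of the inverse precision \cite{KT}.

\begin{lemma}\label{lem:cauchy}
Let $K\subset\ball^m$ be compact, with $\vol K\ge\theta^{mN}(\vol\ball)^m$. Then fewer than $m$ of the intervals $I_l$ contain a flat point.
\end{lemma}

The error $\|u_W-u\|$ may be far larger than $a$. We therefore need $K(\lambda)$ to be wide in \emph{every} direction near a random one.

\begin{lemma}\label{lem:width}
Let $0<\omega\le1$, and let $V\subset\R^N$ be compact, with diameter at most $1$ and $\vr(V)\ge\sqrt{\omega/\kappa}$. Then
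\[
U(V)=\big\{z\in2\ball:\ |\ip{z}{y-y'}|\le\kappa\|y-y'\|+\omega\ \text{ for all }y,y'\in V\big\}
\]
has volume radius less than $10\sqrt\kappa$.
\end{lemma}

Combining these statements gives the result that drives our lower bound.

\begin{Proposition}\label{prop:hide}
With probability at least $0.8$, there are seeds in $R_1^\Pi\times\dots\times R_n^\Pi$ for which $B=\frac1n\sum_iB_i$ and a leading unit eigenvector $v$ of $B$ satisfy
\[
\tfrac34\le\lambda_1(B)\le\tfrac34+2w,\qquad\lambda_2(B)\le0.51,\qquad
|\ip{x^{(0)}}{v}|\ge a,\qquad\|v-(0,u)\|\le0.01 .
\]
In particular, the input \eqref{eq:instance} given by these seeds is admissible for every $\delta\le1/40$.
\end{Proposition}

\section{Step 3: The Optimal Dependence on Initialization}\label{sec:main}

The proofs for this section are in Appendix~\ref{app:main}. The vector $u$ is independent of the transcript, so Proposition~\ref{prop:hide} rules out even a rough approximation of the eigenvector.

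A \emph{zero-error} protocol is a randomized protocol that is correct on all admissible inputs for every outcome of its shared coins. Its cost is the largest expected number of bits on an admissible input.

\begin{theorem}\label{thm:lower}
There are absolute constants $a_0,C_0>0$ with the following property. Let $a\le a_0$, $\delta\le1/40$ and $\epsilon\le1/2$, and assume \eqref{eq:dim}. For some $(x^{(0)},\mu)$, every correct deterministic protocol costs $\Omega(nd\,\Phi)$ bits. If $w=1$, then for some $x^{(0)}$ every zero-error protocol costs $\Omega(nd\log^2(2/a))$ bits.
\end{theorem}

The dependence on the accuracy follows from a volume argument in the spirit of \cite{TL}.

\begin{Proposition}\label{prop:accuracy}
Let $\delta\le1/2$. For some $(x^{(0)},\mu)$, every correct deterministic protocol costs at least $(n-1)(d-1)\log_2(c\sqrt w/\epsilon)$ bits, where $c>0$ is absolute.
\end{Proposition}

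We can now state the main result. Let $\mathrm{CC}$ be the cost of the best correct deterministic protocol, for the worst choice of $(x^{(0)},\mu)$.

\begin{theorem}\label{thm:main}
For all parameters allowed in Section 2,
\[
\mathrm{CC}=\bigO\Big(\frac{nd}{\delta}\log\frac2\delta\,\Big(\Phi+\log\frac1\epsilon\Big)\Big).
\]
There are absolute constants $\epsilon_0,C_0>0$ such that, for fixed $\delta\le1/40$, all $\epsilon\le\epsilon_0$ and all $d\ge C_0w^{-6}\log^8(2/a)$,
\[
\boxed{\ \mathrm{CC}=\Theta\Big(nd\Big(\frac{\log^2(2/a)}{\log(2/w)}+\log\frac1\epsilon\Big)\Big).\ }
\]
\end{theorem}

\paragraph{A start of typical quality.} Take $a=d^{-1/2}$, fix $\delta\le1/40$ and $\epsilon\le\epsilon_0$, and let $d$ be large. Without an eigenvalue estimate, the deterministic and zero-error complexities are both $\Theta(nd\log^2d)$. If $w=2^{-k}$ with $1\le k\le\frac17\log_2d$, the deterministic complexity is $\Theta(nd\log^2(d)/k)$. Thus $k$ correct bits of a single scalar divide the cost of the whole computation by $\Theta(k)$.

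\section{Discussion and Future Work}

Our results quantify the suggestion in \cite{ADVA} that quantization makes a poor start more expensive. At constant gap, in high dimension and without an eigenvalue estimate, a guarantee that never fails does carry an overhead. Compared with a power method using a constant number of bits per coordinate in each step, the overhead of reaching constant accuracy is $\Theta(\log(2/a))$.

The lower bound concerns worst-case local matrices and guarantees that hold whenever the overlap is at least $a$. It does not cover protocols that may fail with constant probability, including those that use a uniformly random start as their source of randomness. Proposition~\ref{prop:power} shows that some restriction of this kind is necessary.

Two questions remain. First, we have not determined the joint dependence on $a$ and $\delta$. Acceleration \cite{AEM} suggests a leading term $nd\,\delta^{-1/2}\Phi$, up to factors of $\log(1/\delta)$, but we prove no lower bound that grows with $1/\delta$. Second, the exponents in \eqref{eq:dim} are not optimized. Some condition on $d$ is needed, because at constant gap and accuracy the nodes can send their entire matrices with $\bigO(nd^2)$ bits. For $w=1$, it is natural to ask whether the squared logarithm persists until $\log^2(1/a)\asymp d$.

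\appendix

\section{Tools from Probability and Geometry}\label{app:tools}

\paragraph{Gaussian matrices \cite{DS}:} If $\Gamma\in\R^{N\times k}$ has independent $\mathcal N(0,1/N)$ entries, then for $x\ge0$,
\begin{equation}\label{eq:gauss}
\Prob\big(\|\Gamma\|>1+\sqrt{k/N}+x\big)\le e^{-Nx^2/2}.
\end{equation}

\paragraph{Transport and entropy \cite{BGL}:} Let $\gamma$ be the standard Gaussian measure and $\nu=f\gamma$ a probability measure. Let $\mathcal W_2^2(\nu,\gamma)$ be the least mean squared distance over couplings of $\nu$ and $\gamma$. Talagrand's inequality and, for smooth positive $f$, Gross's logarithmic Sobolev inequality state that
\begin{equation}\label{eq:transport}
\mathcal W_2^2(\nu,\gamma)\le2\KL(\nu\|\gamma)\le\int\|\nabla\log f\|^2\,d\nu .
\end{equation}
Optimal couplings can be chosen measurably in a parameter \cite[Corollary 5.22]{Villani}.

\paragraph{Volumes \cite{AGM}:} The unit ball of $\R^N$ has volume at most $(2\pi e/N)^{N/2}$. For a symmetric convex body $U$ with polar $U^\circ=\{y:|\ip{z}{y}|\le1\text{ for all }z\in U\}$, the Blaschke--Santal\'o inequality gives $\vr(U)\vr(U^\circ)\le1$. For nonempty Borel sets, the Brunn--Minkowski inequality gives $\vr(V+V')\ge\vr(V)+\vr(V')$.

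\paragraph{Perturbation of eigenpairs:} Adding a symmetric matrix $E$ to a symmetric matrix moves each eigenvalue by at most $\|E\|$ (Weyl). If the two largest eigenvalues initially differ by at least $1/5$, the leading unit eigenvector moves by $\bigO(\|E\|)$, up to sign (Davis--Kahan).

\section{Analysis of the Algorithms}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Rounding each coordinate of $y\in\R^d$ up or down to a multiple of $\zeta/\sqrt d$ changes $y$ by at most $\zeta$. Suppose that sender and receiver share a reference vector within a known distance $R$ of $y$. The grid cubes centered at the possible results are disjoint and lie in a ball of radius $R+2\zeta$. There are therefore at most $(\sqrt{2\pi e}\,(2+R/\zeta))^d$ possible results, and $\bigO(d\log(2+R/\zeta))$ bits identify the right one.

At step $t$, node $i$ sends $A_iz^{(t)}$ with precision $\zeta_t/2$, using its previous rounded vector as the reference. The master averages these vectors and sends the average with precision $\zeta_t/2$, using $q^{(t-1)}$ as the reference. Initially both references are zero. In both cases we can take $R=\zeta_t+\zeta_{t-1}+\|z^{(t)}-z^{(t-1)}\|$.
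\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:power}]
The convergence argument follows \cite{HP}. Choose the sign of $v_1$ so that $\ip{x^{(0)}}{v_1}\ge a$. We show by induction that the angle between $x^{(t)}$ and $v_1$ is at most $\phi_t$. This holds for $t=0$. The error $e=q^{(t)}-Ax^{(t)}$ satisfies
\begin{equation}\label{eq:noise}
\|e\|\le\tfrac\delta4\sin\phi_t,\qquad|\ip{e}{v_1}|\le\tfrac\delta4\cos\phi_t .
\end{equation}
Hence the next angle is acute, and its tangent is at most
\[
\frac{(\lambda_2+\delta/4)\sin\phi_t}{(\lambda_1-\delta/4)\cos\phi_t}\le\Big(1-\frac\delta2\Big)\tan\phi_t=\tan\phi_{t+1}.
\]
For $t\ge1$ we have $\sin\phi_{t-1}\le2\sin\phi_t$, so $\zeta_{t-1}+\|x^{(t)}-x^{(t-1)}\|=\bigO(\sin\phi_t)$. Step $t$ therefore costs $\bigO(nd\log(2\max\{1,\tan\phi_t\}/\delta))$ bits, and the same bound holds for $t=0$. There are $\bigO(\delta^{-1}\log(2/a))$ steps with $\tan\phi_t\ge1$, and $\bigO(\delta^{-1}\log(1/\epsilon))$ further steps. Summing gives the first claim.

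For the variant, while $\tan\phi_t\ge1$ use $\zeta_t=\zeta:=\delta^{3/2}/100$ and round the coordinates independently and without bias, as in \cite{QSGD}. The first inequality of \eqref{eq:noise} still holds. Given the past, $\E\ip{e}{v_1}^2\le\zeta^2/d$. By Chebyshev's inequality, the second one fails at some step with probability at most
\[
\sum_t\frac{32\zeta^2\tan^2\phi_t}{d\delta^2}\le\frac{64\zeta^2}{da^2\delta^3}<0.01 .
\]
Every step now costs $\bigO(nd\log(2/\delta))$ bits. If a failure would cause the total budget to be exceeded, the nodes stop.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inverse}]
Consider one pass, starting from a unit vector $x$ with $|\ip{x}{v_1}|\ge a$. Let $\tilde g^{(k)}=x-(\mu I-A)y^{(k)}$ be the exact residual, so that $\|g^{(k)}-\tilde g^{(k)}\|\le\zeta_k=\delta\rho_k/100$. With $M=(1-\mu)I+A\succeq0$,
\[
\tilde g^{(k+1)}=Mg^{(k)}+\big(\tilde g^{(k)}-g^{(k)}\big).
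\]
Until the algorithm stops we have $\|g^{(k)}\|\le\rho_k$. By Lemma~\ref{lem:track}, each inner step costs $\bigO(nd\log(2/\delta))$ bits.

Suppose that it stops at index $k$. Then
\[
\|Mg^{(k)}\|>\rho_{k+1}-\zeta_k-\zeta_{k+1}\ge(1-\delta/6)\rho_k\ge(1-\delta/6)\|g^{(k)}\|,
\]
and in particular $g^{(k)}\ne0$. The eigenvalue of $M^2$ at $v_1$ is at most $(1+w)^2\le1+0.02\delta$. The others are at most $(1+w-\delta)^2\le1-0.99\delta$. If $\alpha$ is the overlap of the returned vector with $v_1$, it follows that
\[
1-\delta/3<1-0.99\delta+1.01\,\delta\alpha^2 ,
\]
so $\alpha\ge1/2$.

Suppose instead that the pass is completed, and put $y=y^{(k^*)}$. Then $\|\tilde g^{(k^*)}\|\le a/2$ and $\|y\|\le\sum_k\rho_k\le8/\delta$. Moreover,
\[
w|\ip{y}{v_1}|\ge|(\mu-\lambda_1)\ip{y}{v_1}|=|\ip{x-\tilde g^{(k^*)}}{v_1}|\ge\tfrac12|\ip{x}{v_1}| .
\]
Thus $y\ne0$, and the pass multiplies the overlap by at least $\delta/(16w)\ge w^{-1/2}$. An overlap cannot exceed one, so there are at most $1+2\log(1/a)/\log(1/w)$ passes. Each has $k^*=\bigO(\delta^{-1}\log(2/a))$ steps at most, which gives the bound.
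\end{proof}

\section{Construction of the Hidden Eigenvector}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:resample}]
We drop the index $i$ from the matrices and temporarily multiply $G,Z,H$ by $\sqrt N$, so that their unconditional law is the standard Gaussian measure $\gamma$. Fix a transcript $\pi$ of positive probability. Put $L=\log(1/P_i(\pi))$, and let $F(G)\in[0,1]$ be the probability over $X$ that $(G,X)\in R_i^\pi$. Given $\Pi=\pi$, the density of $G$ with respect to $\gamma$ is $e^LF$. The pair $(G,H)$ is unconditionally exchangeable, so the conditional density of $H$ is
\[
f=e^L\widetilde F,\qquad\widetilde F(h)=\E\,F\big(\sqrt{1-\sigma^2}\,h+\sigma Z\big).
\]
This function is smooth and positive.

We bound its gradient by the usual reverse logarithmic Sobolev argument (see \cite{BGL}). Let $\nu_h$ have density $z\mapsto F(\sqrt{1-\sigma^2}\,h+\sigma z)/\widetilde F(h)$ with respect to $\gamma$. Differentiating the Gaussian kernel gives
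\[
\nabla\log f(h)=\frac{\sqrt{1-\sigma^2}}{\sigma}\int z\,d\nu_h(z).
\]
The mean of $\nu_h$ has norm at most $\mathcal W_2(\nu_h,\gamma)$, and its density is at most $1/\widetilde F(h)$. By \eqref{eq:transport},
\[
\|\nabla\log f(h)\|^2\le\frac2{\sigma^2}\log\frac1{\widetilde F(h)}=\frac2{\sigma^2}\big(L-\log f(h)\big).
\]
Since $\int f\log f\,d\gamma\ge0$, we obtain $\int\|\nabla\log f\|^2f\,d\gamma\le2L/\sigma^2$.

Now apply \eqref{eq:transport} to the law of column $j$ of $H$, given $\Pi=\pi$ and the other columns. The gradient of its log-density is the $j$th block of $\nabla\log f$. Hence the expected squared $\mathcal W_2$ distances of these $r$ conditional laws from the standard Gaussian law sum to at most $2L/\sigma^2$. Average over $\pi$, choose the best index $j_i$, and undo the scaling. For this index, the expected squared distance is at most $2b_i/(r\sigma^2N)$.

For each value of $(\Pi,H_i^-)$, take an optimal coupling of the conditional law of the missing column with $\mathcal N(0,I/N)$. The procedure draws the missing column from this coupling, given that the second component equals $\xi$. This defines $H_i'$. It then draws $(G_i',X_i')$ from the conditional law of the seed given $(\Pi,H_i)$, evaluated at $(\Pi,H_i')$. Properties (a)--(c) follow.
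\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
We compare $W$ with
\[
W^*=\frac1n\sum_i\big(H_i^-(H_i^-)^T+\xi_i\xi_i^T\big).
\]
Recall that $1/N\le r/N\le\sigma^2$. By Lemma~\ref{lem:resample}(a) and \eqref{eq:gauss},
\[
\E\|W(G_i')-G_i'G_i'^T\|=\bigO(\sigma),\qquad\E\|G_i'G_i'^T-H_i'H_i'^T\|=\bigO(\sigma).
\]
Let $h_i=H_i'e_{j_i}$. By Cauchy--Schwarz, $\E\|h_ih_i^T-\xi_i\xi_i^T\|\le2(\E\|h_i-\xi_i\|^2)^{1/2}$. By (c), \eqref{eq:entropy} and the choice of $r$,
\[
\frac1n\sum_i\E\|h_i-\xi_i\|^2\le\frac{2b_0}{nr\sigma^2N}\le\sigma^2 .
\]
Together with (b), these bounds give $\E\|W-W^*\|=\bigO(\sigma)$.

Because $\sum_i(y_i-\bar y)=0$, we have
\[
W^*=s_l\,uu^T+S,\qquad S=\frac1n\sum_i\Big(H_i^-(H_i^-)^T+\beta^2(y_i-\bar y)(y_i-\bar y)^T\Big).
\]
Let $\Gamma$ be the $N\times nr$ matrix formed from all $H_i^-$ and all $y_i$. It is Gaussian, since the indices $j_i$ are fixed, and $0\preceq S\preceq\Gamma\Gamma^T/n$. As $n\ge2$, \eqref{eq:gauss} implies
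\[
\Prob\big(\|S\|^{1/2}>2^{-1/2}+\sigma+x\big)\le e^{-Nx^2/2}.
\]
Hence $\E(\|S\|-1/2)_+=\bigO(\sigma)$ and $\E\|S\|^2=\bigO(1)$. Also $\E(\tr S)^2\le\E\|\Gamma\|_F^4/n^2\le3r^2$. Since $u$ is independent of $S$,
\[
\E\|Su\|^2=\frac{\E\tr S^2}{N}\le\frac{\E[\|S\|\tr S]}{N}=\bigO(r/N)=\bigO(\sigma^2).
\]
Finally, $\E\big|\|u\|-1\big|=\bigO(N^{-1/2})=\bigO(\sigma)$.

By Markov's inequality, with probability at least $0.9$ the four quantities
\[
\|W-W^*\|,\qquad(\|S\|-1/2)_+,\qquad\|Su\|,\qquad\big|\|u\|-1\big|
\]
are all $\bigO(\sigma)$. Put $\hat u=u/\|u\|$ and $P=I-\hat u\hat u^T$. Then $W$ is within $\bigO(\sigma)$ of $s_l\hat u\hat u^T+PSP$. The latter matrix has leading eigenpair $(s_l,\hat u)$, and its other eigenvalues are at most $1/2+\bigO(\sigma)$. The perturbation bounds of Appendix~\ref{app:tools} give
\[
|\lambda_W-s_l|=\bigO(\sigma),\qquad\lambda_2(W)\le1/2+\bigO(\sigma),\qquad\|u_W-u\|=\bigO(\sigma).
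\]
Since $\sigma=c_1w/m$, the event $\mathcal E$ holds if $c_1$ is small enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
If $z_1<\dots<z_m$ have consecutive differences at least $h/m$, then for each $j$,
\[
\prod_{k\ne j}|z_j-z_k|\ge\Big(\frac hm\Big)^{m-1}(j-1)!\,(m-j)!\ge\Big(\frac h{2m}\Big)^{m-1}(m-1)!\ge\Big(\frac h{2e}\Big)^{m-1}.
\]
Multiplying over $j$ gives $\prod_{j<k}|z_j-z_k|\ge(h/(2e))^{m(m-1)/2}$.

Suppose that $z_1<\dots<z_m$ are flat points in distinct intervals. The estimate applies to them with $h=w/1600$, and to $p_1,\dots,p_m$ with $h=1/2$. Let $\Psi_{jk}=1/(10m(z_j-p_k))$. Cauchy's determinant formula and $0<z_j-p_k\le1$ give
\[
|\det\Psi|=\frac{\prod_{j<k}|z_j-z_k|\,|p_j-p_k|}{(10m)^m\prod_{j,k}(z_j-p_k)}\ge(10m)^{-m}\Big(\frac w{10^5}\Big)^{m(m-1)/2}.
\]
Since $m\le2^{m-1}\le(10^5/w)^{(m-1)/2}$, the definition of $m$ yields
\[
|\det\Psi|^{1/m}\ge\tfrac1{10}(w/10^5)^{m-1}\ge\theta/10 .
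\]
The linear map $X\mapsto(X(z_1),\dots,X(z_m))$ multiplies volume by $|\det\Psi|^N$ and sends $K$ into $\prod_jK(z_j)$. Therefore
\[
\prod_j\vr(K(z_j))\ge|\det\Psi|\,\theta^m\ge(\theta^2/10)^m ,
\]
which contradicts flatness.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:width}]
The set $U=U(V)$ is compact, convex and symmetric. Suppose that $\vr(U)\ge10\sqrt\kappa$. Its polar $Q$ contains $\frac12\ball$, and $\vr(Q)\le1/(10\sqrt\kappa)$ by Blaschke--Santal\'o. Take a maximal $\frac14$-separated subset of $Q$. The balls of radius $\frac18$ around its points have disjoint interiors and lie in $\frac54Q$. Hence $Q$ is covered by at most $(10\vr(Q))^N\le\kappa^{-N/2}$ balls of radius $\frac14$.

Let $V'\subset V$ have diameter at most $\rho$, where $\kappa\rho\ge\omega$. By the definition of $U$, the set $V'$ lies in a translate of $2\kappa\rho\,Q$. It can therefore be split into at most $\kappa^{-N/2}$ sets of diameter at most $\kappa\rho$.

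Let $j\ge0$ be the largest integer with $\kappa^j\ge\omega$. Starting from $\rho=1$ and splitting $j$ times, we cover $V$ by at most $\kappa^{-jN/2}$ sets of diameter at most $\kappa^j$. Thus $\vr(V)\le\kappa^{j/2}<\sqrt{\omega/\kappa}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hide}]
Put $\omega=\kappa\theta^4/100$, so that $\sqrt{\omega/\kappa}=\theta^2/10$. The \emph{fiber} of node $i$ is the set $\{X\in\ball^m:(G_i',X)\in R_i^\Pi\}$. Let $F_i$ be its relative volume, which is positive almost surely. Let $K_i$ be the support of Lebesgue measure restricted to the fiber. Then $K_i$ is compact, has relative volume at least $F_i$, and lies in the closure of the fiber.

\emph{Most fibers are large.} Use Lemma~\ref{lem:resample}(a) and the function $F$ from its proof. By concavity of $x\log(1/x)$,
\[
\E[\log(1/F_i)\mid\Pi=\pi]=\frac{\int F\log(1/F)\,d\gamma}{\int F\,d\gamma}\le\log\frac1{P_i(\pi)} .
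\]
Markov's inequality and \eqref{eq:entropy} now give
\begin{equation}\label{eq:large}
\frac1n\sum_i\Prob(F_i<\theta^{mN})\le\frac{b_0}{nmN\log(1/\theta)}=0.01 .
\end{equation}

\emph{Large fibers are rarely narrow.} On $\mathcal E$, call node $i$ \emph{narrow} if
\[
\max_{X,\widetilde X\in K_i}\ip{u_W}{X(\lambda_W)-\widetilde X(\lambda_W)}\le\omega/2 .
\]
This maximum is an essential supremum over pairs in the fiber, so the event is measurable. We claim that
\begin{equation}\label{eq:narrow}
\Prob\big(\mathcal E,\ F_i\ge\theta^{mN},\ i\text{ is narrow}\big)\le0.02 .
\end{equation}
Condition on $(\Pi,G_i',\xi_i)$, which determines $K_i$, and assume that $F_i\ge\theta^{mN}$. The procedure for node $i$ depends on $(l,u,y_1,\dots,y_n)$ only through $\xi_i$. By \eqref{eq:xi}, the index $l$ is therefore still uniform, and given $l$,
\[
u\sim\mathcal N\big(\sqrt{s_l}\,\xi_i,\ (1-s_l)I/N\big).
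\]
Since $s_l\le7/8$, this law has density at most $(4N/\pi)^{N/2}$.

By Lemma~\ref{lem:cauchy}, $I_l$ contains a flat point with probability at most $0.01$. Suppose that it contains none. Fix a grid of at most $8/\omega$ points of $I_l$ that comes within $\omega/8$ of every point of $I_l$. If $\mathcal E$ holds and $i$ is narrow, let $\lambda$ be the grid point nearest to $\lambda_W$. For $X,\widetilde X\in K_i$ and $\Delta=X-\widetilde X$,
\[
|\ip{u}{\Delta(\lambda)}|\le\|u-u_W\|\,\|\Delta(\lambda)\|+\|\Delta(\lambda)-\Delta(\lambda_W)\|+\frac\omega2\le\kappa\|\Delta(\lambda)\|+\omega .
\]
Thus $u\in U(K_i(\lambda))$. For each fixed grid point, Lemma~\ref{lem:width} bounds the conditional probability of this inclusion by
\[
(10\sqrt\kappa)^N\Big(\frac{2\pi e}N\Big)^{N/2}\Big(\frac{4N}\pi\Big)^{N/2}=(800e\kappa)^{N/2}\le e^{-N}.
\]
By \eqref{eq:dim}, $(8/\omega)e^{-N}\le0.01$. This proves \eqref{eq:narrow}.

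By \eqref{eq:large} and \eqref{eq:narrow}, the fraction of narrow nodes, counted as zero outside $\mathcal E$, has expectation at most $0.03$. Hence, with probability at least $0.9-0.06>0.8$, the event $\mathcal E$ holds and at least half of the nodes are not narrow. Fix such an outcome.

\emph{Choosing the seeds.} For each node that is not narrow, choose $X_i^+,X_i^-$ in its fiber with
\[
\ip{u_W}{X_i^+(\lambda_W)-X_i^-(\lambda_W)}>\omega/2 .
\]
For the other nodes put $X_i^+=X_i^-=X_i'$. The average of these inner products over all nodes exceeds $\omega/4$. For one of the two signs, $\bar X=\frac1n\sum_iX_i^\pm$ therefore satisfies
\begin{equation}\label{eq:signal}
|\ip{u_W}{\bar X(\lambda_W)}|\ge\omega/8 .
\end{equation}
Use the seeds $(G_i',X_i^\pm)$ with this sign. They belong to $R_1^\Pi\times\dots\times R_n^\Pi$.

\emph{The leading eigenpair.} The matrix $B$ is within $\eta$ of $\operatorname{diag}(D,W)$. Write $\lambda=\lambda_1(B)$ and $v=(v',v'')\in\R^m\times\R^N$. For a suitable sign of $v$, we get
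\[
\lambda_2(B)\le\tfrac12+\kappa+\eta,\qquad\|v-(0,u_W)\|=\bigO(\eta).
\]
For small $a_0$ these imply $\lambda_2(B)\le0.51$ and $\|v-(0,u)\|\le0.01$. Testing $B$ on $(0,u_W)$ shows that $\lambda\ge\lambda_W\ge3/4$. The second block of $Bv=\lambda v$, paired with $u_W$, gives
\[
(\lambda-\lambda_W)\ip{u_W}{v''}=\frac\eta{\sqrt m}\ip{u_W}{\bar Xv'}=\bigO(\eta^2).
\]
So $\lambda-\lambda_W=\bigO(\theta^{12})\le a\le w$, and $\lambda\le3/4+2w$. The first block gives $v'=\frac\eta{\sqrt m}(\lambda I-D)^{-1}\bar X^Tv''$, and hence
\[
\ip{x^{(0)}}{v}=10\eta\,\ip{v''}{\bar X(\lambda)}=10\eta\,\ip{u_W}{\bar X(\lambda_W)}+\bigO(\eta^2).
\]
By \eqref{eq:signal}, its absolute value is at least $\kappa\theta^{10}/80-\bigO(\theta^{12})\ge\theta^{11}=a$ when $a_0$ is small.

Finally, $A=(B+I)/4$ has gap at least $0.06$ and satisfies $|\lambda_1(A)-7/16|\le w/2$. The input is therefore admissible.
\end{proof}

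\section{Proofs of the Complexity Bounds}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The unit sphere has a $\frac1{10}$-net of size at most $21^d$. With at most $5d$ additional bits, the master can announce a unit vector $\hat x$ within $\frac1{10}$ of its output. Then $\hat x$ is a function of the transcript, and on admissible inputs it is within $0.6$ of $v_1$ or $-v_1$.

\emph{Deterministic protocols.} Take $(x^{(0)},\mu)$ from \eqref{eq:instance}. Suppose that a correct protocol has cost $b$ with $b+5d\le b_0$, and apply Proposition~\ref{prop:hide} to the extended protocol. With probability at least $0.8$, the vector $\hat x(\Pi)$ is within $0.61$ of $(0,u)$ or $-(0,u)$, so $|\ip{\hat x(\Pi)}{(0,u)}|\ge1/3$. But $u$ is Gaussian and independent of $\Pi$, so this event has probability at most $9/N<0.8$. This contradiction shows that $b>b_0-5d$. For small $a_0$ we have $b_0\ge10d$, and \eqref{eq:params} gives $b=\Omega(nd\,\Phi)$.

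\emph{Zero-error protocols.} Use the construction with parameters $d-1$, $2a$ and $w=1$, adjusting $a_0$ and $C_0$. Replace each $B_i$ by $\operatorname{diag}(B_i,5/8)$, and replace the start by $(x^{(0)},1)/\sqrt2$.

The inputs supplied by Proposition~\ref{prop:hide} remain admissible: their gap is at least $(3/4-5/8)/4\ge1/40$, and their overlap is at least $\sqrt2\,a$. Their leading eigenvector is orthogonal to $e_d$.

For the original random seeds, \eqref{eq:gauss} gives $\|\frac1n\sum_iW(G_i)\|\le0.51$ with probability at least $0.99$. The first $d-1$ coordinates of $B$ then form a block with largest eigenvalue at most $0.52$. In this case the input is admissible with leading eigenvector $e_d$, because $(5/8-0.52)/4\ge1/40$.

Suppose that a zero-error protocol has cost $b$. Fix its coins so that the expected cost over the random seeds, counted as zero on inadmissible inputs, is at most $b$. Cut this protocol after $100b$ bits, and append $\hat x$ whenever it has finished. With probability at least $0.98$, the random input is admissible with leading eigenvector $e_d$ and the protocol finishes.

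If $100b+5d\le b_0$, Proposition~\ref{prop:hide} shows that one such transcript is also produced by an admissible input whose leading eigenvector is orthogonal to $e_d$. Then $\hat x$ is within $0.6$ of each of two orthogonal unit vectors, which is impossible since $1.2<\sqrt2$. Hence $b=\Omega(nd\log^2(2/a))$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:accuracy}]
Take $x^{(0)}=e_1$ and $\mu=3/4$. Let $z_1=0$, let $z_2,\dots,z_n$ range over the unit ball of $e_1^\perp$, and put
\[
A_i=\tfrac14I+\tfrac12e_1e_1^T+\tfrac{\sqrt w}4\,(e_1z_i^T+z_ie_1^T).
\]
Then $0\preceq A_i\preceq I$. With $\bar z=\frac1n\sum_iz_i$, we have $\lambda_1=\frac12+\frac14\sqrt{1+w\|\bar z\|^2}$ and $\lambda_2\le\frac14$. The leading eigenvector $v_1=(v',v'')\in\R\times e_1^\perp$ makes an angle $\phi\le\pi/8$ with $e_1$, where $\tan2\phi=\sqrt w\|\bar z\|$. All these inputs are therefore admissible, and
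\[
v'\ge0.9,\qquad\sqrt w\,\bar z=\frac{2v'v''}{2v'^2-1}.
\]
The right side is a Lipschitz function of $v_1$ on this region. Two of these inputs with the same transcript have the same output, since $A_1$ is fixed. Their eigenvectors are then within $2\epsilon$, so their values of $\bar z$ differ by $\bigO(\epsilon/\sqrt w)$.

A protocol of cost $b$ has a transcript whose inputs $(z_2,\dots,z_n)$ form a product $R_2\times\dots\times R_n$ of relative volume at least $2^{-b}$. Taking volume radii in $e_1^\perp$, the Brunn--Minkowski and arithmetic--geometric mean inequalities give
\[
\bigO(\epsilon/\sqrt w)\ge\vr\Big(\frac1n\sum_{i\ge2}R_i\Big)\ge\frac1n\sum_{i\ge2}\vr(R_i)\ge\frac12\,2^{-b/((n-1)(d-1))}.
\]
Rearranging proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $w\le\delta^2/256$, run the algorithm of Proposition~\ref{prop:inverse}, followed by that of Proposition~\ref{prop:power} with overlap $1/2$. If $w>\delta^2/256$, then $\log(2/w)=\bigO(\log(2/\delta))$, so $\log^2(2/a)=\bigO(\Phi\log(2/\delta))$ and Proposition~\ref{prop:power} suffices by itself. This proves the upper bound.

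For the lower bound, Proposition~\ref{prop:accuracy} and $\log(2/w)\le\Phi$ give
\[
\mathrm{CC}\ge\frac{nd}4\big(\log(1/\epsilon)-C\Phi\big)
\]
for an absolute constant $C$. If $a\le a_0$, Theorem~\ref{thm:lower} also gives $\mathrm{CC}=\Omega(nd\,\Phi)$, and a convex combination of the two bounds proves the claim. If $a>a_0$, then $\Phi$ is bounded by an absolute constant, and the displayed inequality suffices once $\epsilon_0$ is small enough.
\end{proof}

\end{document}
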